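# Exact Limits of Robust Semi-supervised Least Squares Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-supervised least squares classifier is *safe* if its quadratic loss on the labeled and unlabeled training data never exceeds that of the supervised classifier. Krijthe and Loog obtained such a classifier by a projection. We determine how good a safe classifier can be. Suppose labels are plentiful and some linear classifier has average loss at most $\varepsilon$. As $\varepsilon\to0$, the smallest worst-case expected loss of any safe procedure is asymptotic to $4^{-1/3}(2\sqrt3-3)\,\varepsilon^{2/3}\approx0.292\,\varepsilon^{2/3}$. No safe procedure therefore stays within a constant factor of the oracle, however many labels it receives. A convex program attains the limit. The original projection has worst-case loss asymptotic to $\varepsilon^{2/3}$, so it can be improved by a factor of about $3.42$ and no more. Implicitly constrained least squares, which is not safe, has worst-case loss asymptotic to $(5^5/6^6)^{1/4}\varepsilon^{3/4}$, and so outperforms every safe procedure in the worst case. The upper bounds need no distributional assumptions on the features.

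## 1 Introduction

We study linear classification with the quadratic loss when only part of the training set is labeled. There are $N$ objects, with a design matrix $\mathbf X_{\mathrm e}$ that has at most $d$ columns, one of them constant, and with labels $\mathbf y^*_{\mathrm e}\in\{0,1\}^N$. A procedure sees all of $\mathbf X_{\mathrm e}$ and the labels of $n<N$ objects chosen uniformly at random. It returns a weight vector $\mathbf w$, which is judged by
$$\ell(\mathbf w)=\tfrac1N\lVert \mathbf X_{\mathrm e}\mathbf w-\mathbf y^*_{\mathrm e}\rVert_2^2 .$$
The minimum $\ell^*$ of this loss is attained by the *oracle*, which knows all labels.

Krijthe and Loog (2016) project the supervised solution $\mathbf w_{\rm sup}$ onto the set of solutions that some labeling of the unlabeled objects would produce. They prove that the result satisfies $\ell(\mathbf w)\le\ell(\mathbf w_{\rm sup})$, whatever the missing labels are. We call any procedure with this property *safe*. Since the supervised loss can be arbitrarily large, safety alone does not say that a classifier is good. This leaves two questions. Does the projection have a small loss whenever the oracle does? And could another procedure do better while keeping the guarantee?

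We answer both, with exact leading constants. The table gives the worst expected loss over datasets with $\ell^*\le\varepsilon$, for small $\varepsilon$ and large $n$.

| Procedure | Safe | Worst-case loss | Source |
|---|---|---|---|
| Supervised least squares | yes | $\infty$ | known |
| Projected estimator | yes | $\varepsilon^{2/3}$ | Theorem 2 |
| Best safe procedure | yes | $4^{-1/3}(2\sqrt3-3)\,\varepsilon^{2/3}$ | Theorem 1 |
| Implicitly constrained least squares (ICLS) | no | $(5^5/6^6)^{1/4}\,\varepsilon^{3/4}$ | Theorem 3 |
| Plug-in of the full second moment matrix | no | $\varepsilon$ | known |

The last row shows that the data carry enough information to match the oracle. The exponent $2/3$ is caused by the guarantee itself.

Section 2 reviews earlier work. Section 3 describes the geometry of the problem and introduces the optimal safe procedure. Section 4 states and proves the theorems. Section 5 compares the procedures, after which we discuss the scope of the results and conclude.

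## 2 Prior Work and Assumptions

Guarantees against degradation were proposed for support vector machines by Li and Zhou (2011), under a low-density assumption, and for likelihood-based classifiers by Loog (2016). Mey and Loog (2019) survey the area. The closest negative result is that of Krijthe and Loog (2018). They show that a safe procedure cannot leave the supervised solution if some fractional labeling reproduces it, and deduce that decreasing margin losses admit no safe improvement. For the quadratic loss they give conditions under which improvement is possible, but do not bound the loss that remains. Our Lemma 2 is a quantitative form of their observation. Like their positive results, it uses the minimax theorem.

ICLS was introduced by Krijthe and Loog (2015). It is known not to degrade performance for one feature, no intercept and a known feature distribution (Krijthe and Loog, 2017). Finding other robustness properties for it is an open issue in Krijthe and Loog (2016). Theorem 3 provides one in every dimension.

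We also borrow from distribution-free regression. Rare objects of high leverage are known to defeat supervised methods that return linear functions (Shamir, 2015; Vaškevičius and Zhivotovskiy, 2020), and our examples use such objects. Those lower bounds do not apply here, because knowledge of the second moments of the features restores an excess loss of order $d/n$ (Tsybakov, 2003; Mourtada et al., 2021). Lemma 1 adapts the leave-one-out arguments of Forster and Warmuth (2002) and Mourtada et al. (2021). The proof of Theorem 3 uses an offset Rademacher process, in the spirit of Liang et al. (2015).

Our only statistical assumption is that the labeled subset is uniformly random. Independent sampling from a distribution is covered by conditioning on the unordered collection of all $N$ objects.

## 3 Projection Methods

We assume that $\mathbf X_{\mathrm e}$ has full column rank and work in its column space $V\subseteq\mathbb R^N$. Labels are recoded as $y=2\mathbf y^*_{\mathrm e}-\mathbf 1\in\{-1,1\}^N$, and $\mathbf w$ is identified with $g=2\mathbf X_{\mathrm e}\mathbf w-\mathbf 1\in V$.

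Let $S$ be the labeled set. Products of vectors are entrywise. We write $P$ for the average over all objects and $P_S$ for the average over $S$. The corresponding inner products are $\langle g,h\rangle=P(gh)$ and $\langle g,h\rangle_S=P_S(gh)$, with norms $\|\cdot\|$ and $\|\cdot\|_S$. Let $\Pi$ be the orthogonal projection onto $V$.

The oracle is $z=\Pi y$ and its residual is $r=y-z$. With $\sigma=\|r\|$ we have $\|z\|\le1$, $\sigma^2=4\ell^*\le1$, and
$$4\ell(g)=\sigma^2+\|g-z\|^2. \tag{1}$$
Throughout, $\kappa\in(0,\frac14]$ is a free parameter, $C_\kappa$ depends only on $\kappa$, and $C$ is an absolute constant.

### 3.1 Supervised Solution

Let $f$ be any minimizer of $\|g-y\|_S$ over $V$, and put $k=f-z$. The norm of $k$ can be huge, but only because of a few objects.

**Lemma 1.** *There is a set $B$ of objects, depending on $S$, such that $a=\|k1_{B^c}\|$ and $\beta=|B|/N$ satisfy*
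$$\mathbb E a^2\le\frac{\sigma^2}{(1-\kappa)^2},\qquad \mathbb E\beta\le\frac d{\kappa n}.$$

*Proof.* For $i\notin S$ let $T=S\cup\{i\}$, and let $Q$ be the orthogonal projector of $\mathbb R^T$ onto the restriction of $V$ to $T$. Put $i$ in $B$ if $Q_{ii}>\kappa$.

The vector $k$ is a least squares fit to $r$ on $S$. It is also a least squares fit on $T$ if $r_i$ is replaced by $k_i$. Hence
$$(1-Q_{ii})k_i=\big((Q-\operatorname{diag}Q)\,r_T\big)_i .$$
Both $Q$ and $\operatorname{diag}Q$ lie between $0$ and $I$, so their difference has operator norm at most one.

If $i$ is a uniformly random unlabeled object, then $T$ is a uniformly random set of size $n+1$ and $i$ is uniform in $T$. Therefore
$$\mathbb E[k_i^21_{i\notin B}\mid T]\le\frac{P_Tr^2}{(1-\kappa)^2},\qquad \Pr(i\in B\mid T)\le\frac{\operatorname{tr}Q}{\kappa(n+1)}\le\frac d{\kappa n}.$$
On the labeled objects, $P_Sk^2\le P_Sr^2$. Both $P_Tr^2$ and $P_Sr^2$ have expectation $\sigma^2$. Averaging over labeled and unlabeled objects gives the claim. ∎

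### 3.2 Constraint Set

Every fractional labeling that agrees with $y$ on $S$ can be written as $y(1-t)$, with $t\in[0,2]^N$ and $t=0$ on $S$. The constraint set of Krijthe and Loog is thus
$$\Theta=\{z+u:\ u=-\Pi(yt)\text{ for such a }t\}.$$
For corresponding $t$ and $u$,
$$Pt=-\langle z,u\rangle+\langle r,yt\rangle,\qquad \|t\|\le\sqrt{2|\langle z,u\rangle|}+2\sigma. \tag{2}$$
The identity follows from $Pt=\langle y,yt\rangle$. The inequality follows from $\|t\|^2\le2Pt\le2|\langle z,u\rangle|+2\sigma\|t\|$.

### 3.3 Choice of Metric

The *projected estimator* minimizes $\|\theta-f\|$ over $\theta\in\Theta$. *ICLS* minimizes $\|\theta-f\|_S$, or equivalently $\|\theta-y\|_S$, with ties broken arbitrarily.

To recognize a minimizer $\theta=z-\Pi(yt)$, define $\nu\in V$ as follows. For the projected estimator, $\nu=f-\theta$. For ICLS, $\nu$ is determined by $\langle\nu,v\rangle=\langle f-\theta,v\rangle_S$ for all $v\in V$. By convexity, $\theta$ is optimal exactly when $P(y\nu(t-t'))\le0$ for all admissible $t'$. Equivalently, on the unlabeled objects,
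$$t_i=0\ \text{ where }y_i\nu_i>0,\qquad t_i=2\ \text{ where }y_i\nu_i<0. \tag{3}$$

### 3.4 Safe Solutions

The difference between the losses of $g$ and $f$ is affine in the labeling, so safety for hard labelings is the same as safety for fractional ones. By Pythagoras, a procedure is safe exactly when its output lies in
$$\Omega=\{g\in V:\ \|g-\theta\|\le\|f-\theta\|\text{ for all }\theta\in\Theta\}.$$
This set is closed and convex, and it contains $f$.

**Lemma 2.** $\displaystyle\operatorname{dist}(z,\Omega)=\max_{\theta\in\Theta}\big(\|\theta-z\|-\|\theta-f\|\big)_+$.

*Proof.* The triangle inequality gives "$\ge$". For the converse, let $K\subseteq V$ be the closed ball around $z$ whose radius is the right-hand side. For each $\theta\in\Theta$, some $g\in K$ has $\|g-\theta\|^2-\|f-\theta\|^2\le0$. This expression is continuous, convex in $g$ and affine in $\theta$, and both sets are compact and convex. By the minimax theorem (Sion, 1958), one $g\in K$ works for all $\theta$. ∎

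### 3.5 Optimization

The best safe solution is the point of $\Omega$ closest to the unknown $z$. We estimate $z$ by the plug-in estimator $\hat z=\frac Nn\Pi(y1_S)$. In an orthonormal basis $(\phi_j)$ of $V$, its coordinates $P_S(y\phi_j)$ are unbiased for those of $z$ and have variance at most $1/n$. Hence $\mathbb E\|\hat z-z\|^2\le d/n$.

Our procedure returns the projection $\hat g$ of $\hat z$ onto $\Omega$. Explicitly, it minimizes $\|g-\hat z\|^2$ over $g\in V$ subject to
$$\sum_{i\in S}\big[(g_i-y_i)^2-(f_i-y_i)^2\big]+\sum_{i\notin S}\big[g_i^2-f_i^2+2|g_i-f_i|\big]\le0 .$$
This is a convex program in at most $d$ variables, with no tuning parameters. It is safe by construction. Since projection onto $\Omega$ is nonexpansive,
$$\|\hat g-z\|\le\operatorname{dist}(z,\Omega)+\|\hat z-z\|. \tag{4}$$

## 4 Theoretical Analysis

Given $n$, $d\ge3$ and $\varepsilon$, the *worst-case loss* $W$ of a procedure is the supremum of $\mathbb E\ell$ over all datasets, of any size $N>n$, with at most $d$ features and $\ell^*\le\varepsilon$. Limits are taken along any sequence of triples $(n,d,\varepsilon)$ with $\varepsilon\to0$ that satisfies the stated condition. The symbol $\sim$ means that the ratio tends to one.

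We first treat all safe procedures together. We then turn to the two projections and to the role of the constant feature.

### 4.1 The Limit of the Robustness Guarantee

**Theorem 1.** *On every dataset, $\mathbb E\ell(\hat g)\le C\big((\ell^*)^{2/3}+d/n\big)$. If $d/n=o(\varepsilon^{2/3})$, then*
$$\inf_{\text{safe procedures}}W\ \sim\ W(\hat g)\ \sim\ \frac{2\sqrt3-3}{4^{1/3}}\;\varepsilon^{2/3}.$$

The number of labels may grow as fast as one likes. Every safe procedure still has, on some dataset, a loss that exceeds the oracle's by a factor of order $\varepsilon^{-1/3}$.

*Proof.* Write $c=2\sqrt3-3$ and $\rho=2\sqrt\varepsilon$.

*Step 1: a family of datasets.* The features are $\mathbf 1$ and two vectors $z_0,k_0$. Objects come in pairs with opposite labels and opposite values of $z_0$ and $k_0$. There are three types.

| Type | Fraction | $yz_0$ | $yk_0$ |
|---|---|---|---|
| ordinary | $1-\alpha-2/N$ | $1$ | $0$ |
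| set $A$ | $\alpha$ | $1+q$ | $-q$ |
| outlier | $2/N$ | $1$ | $H\sqrt{N/2}$ |

We always take $\alpha q^2=\rho^2$. Then $\|y-z_0\|=\rho$, so $\ell^*\le\varepsilon$ and $\|z-z_0\|\le\rho$.

In each use, $\alpha$, $q$ and $H$ are constant multiples of powers of $\rho$, with
$$\alpha\to0,\qquad q\to0,\qquad \rho/H\to0,\qquad n\alpha\to\infty .$$
We take $N$ so large that $n/N$ is negligible compared with every power of $\rho$. Rounding $\alpha$ to a multiple of $2/N$, and adjusting $q$ accordingly, is then harmless.

With probability tending to one, $S$ contains no outlier, $P_S1_A\sim\alpha$, and $P_Sy=o(1)$. We work on this event. The labeled design has rank three, and $z_0+k_0$ fits the labeled objects exactly. So
$$f=z_0+k_0 .$$

Let $\theta\in\Theta$ correspond to $t=2\cdot1_{A\setminus S}$, which reverses the labels of the unlabeled objects in $A$. Then $z_0-\theta=\Pi\big(y(q1_A+t)\big)$. Its inner products with $z_0$, $k_0$ and $\mathbf 1$ are $(2+o(1))\alpha$, $-(2+o(1))\alpha q$ and $O(n/N)$. The constant feature is orthogonal to the other two, and
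$$\|z_0\|^2\to1,\qquad\|k_0\|^2\sim H^2,\qquad\langle z_0,k_0\rangle=O(\alpha q). \tag{5}$$
Solving the normal equations, and using $\alpha q^2/H^2\to0$, gives
$$\theta-z_0=-(2+o(1))\,\alpha z_0+(1+o(1))\,\lambda k_0+o(\alpha)\mathbf 1,\qquad\lambda=\frac{2\alpha q}{H^2}. \tag{6}$$

*Step 2: the lower bound.* Put $s=\rho^{2/3}$ and choose
$$\alpha=s/4,\qquad q=2s,\qquad H=D_0s,\qquad D_0^2=\sqrt3-1 .$$
Then $\lambda=D_0^{-2}$ and $\|z-z_0\|=o(s)$. The pair $(-z_0,k_0/H)$ is asymptotically orthonormal. In these coordinates, $(\theta-z)/s\to(\frac12,D_0^{-1})$ and $(f-z)/s\to(0,D_0)$. Hence
$$\frac{\|\theta-z\|^2}{s^2}\to\frac{2\sqrt3+3}4,\qquad\frac{\|\theta-f\|^2}{s^2}\to\frac{6\sqrt3-9}4 .$$
The product of these limits is $9/16$, so the difference of their square roots is $\sqrt c$. By Lemma 2, every $g\in\Omega$ has $\|g-z\|\ge(\sqrt c-o(1))s$. By (1), its loss is at least $(c-o(1))(4\varepsilon)^{2/3}/4$, as required.

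*Step 3: a planar inequality.* For $X\ge0$, $D>0$ and real $Y$, let
$$F(X,Y,D)=\sqrt{X^2+Y^2}-\sqrt{X^2+(Y-D)^2}.$$
We claim that, for $b\ge0$,
$$YD\le b\sqrt{2X}\quad\Longrightarrow\quad F\le\sqrt c\;b^{2/3}. \tag{7}$$

Suppose $F>0$. Then $Y>D/2$, so $X$ and $b$ are positive and $F<D$. Put $x=F^2/D^2$ and $v=2Y/D-1>0$. The two radicands differ by $vD^2$, so $2\sqrt{X^2+Y^2}=F+vD^2/F$. This gives $4X^2=D^2(1-x)(v^2-x)/x$. It follows that $0<x<\min(1,v^2)$ and
$$\frac{F^6}{b^4}\le\frac{4X^2F^6}{(YD)^4}=\frac{16x^2(1-x)(v^2-x)}{(1+v)^4}.$$

The right-hand side tends to zero at the boundary of this region and as $v\to\infty$. Its maximum is therefore at a critical point. The equation from $v$ gives $x=v(v-1)/2$. The equation from $x$ is
$$\frac2x=\frac1{1-x}+\frac1{v^2-x},$$
which then reduces to $v^2=3$. The value there is $v^3(v-1)^2(2-v)/(1+v)^2=c^3$. This proves (7).

*Step 4: the upper bound.* Take any dataset and any $z+u\in\Theta$, and let $F=\|u\|-\|u-k\|$. With $a$ and $\beta$ from Lemma 1, we show that
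$$F\le\sqrt c\,\Big(\frac a{1-\kappa}\Big)^{2/3}+C_\kappa\big(a+\sigma+\sqrt\beta\big). \tag{8}$$

Put $D=\|k\|$. Since $F\le\min(D,2)$, we may assume that $F>0$, $a\le1$ and $D>\sqrt c\,a^{2/3}$. Then $\omega=a/D$ is at most $2a^{1/3}$. Let $Y=\langle u,k\rangle/D>0$, and let $X$ be the norm of the component of $u$ orthogonal to $k$. Thus $F=F(X,Y,D)$.

Splitting the inner products over $B^c$ and $B$ gives
$$Y=-\frac{\langle yt,k\rangle}D\le\omega\|t\|+2\sqrt\beta,\qquad\frac{|\langle z,k\rangle|}D=\frac{|\langle y,k\rangle|}D\le\omega+\sqrt\beta .$$
The second bound implies $|\langle z,u\rangle|\le X+Y(\omega+\sqrt\beta)$. Inserting this in (2), and the result in the first bound, yields
$$Y\le\omega\sqrt{2X}+\omega\sqrt{2Y(\omega+\sqrt\beta)}+2\omega\sigma+2\sqrt\beta .$$
The second term on the right is at most $\kappa Y+\omega^2(\omega+\sqrt\beta)/(2\kappa)$. Since $\omega\le2$ and $\omega^3\le8a$,
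$$Y\le\frac{a\sqrt{2X}}{(1-\kappa)D}+C_\kappa\big(a+\sigma+\sqrt\beta\big).$$
The function $F$ is $2$-Lipschitz in $Y$, so (7) gives (8).

By Lemma 2, the right-hand side of (8) bounds $\operatorname{dist}(z,\Omega)$. Now (4), Lemma 1 and the inequalities of Minkowski and Jensen give
$$\big(\mathbb E\|\hat g-z\|^2\big)^{1/2}\le\frac{\sqrt c\,\sigma^{2/3}}{(1-\kappa)^{4/3}}+C_\kappa\big(\sigma+\sqrt{d/n}\big).$$
With $\kappa=\frac14$ and (1), this is the first claim. For the second, use $\sigma^2\le4\varepsilon$, pass to the limit with $\kappa$ fixed, and then let $\kappa\to0$. ∎

### 4.2 The Projected Estimator

**Theorem 2.** *On every dataset, the projected estimator satisfies $\mathbb E\ell\le C\big((\ell^*)^{2/3}+d/n\big)$. If $d/n=o(\varepsilon^{2/3})$, its worst-case loss is $W\sim\varepsilon^{2/3}$.*

The projection thus does much more than its guarantee promises. It turns an unbounded worst-case loss into one with the best exponent that safety allows, and only its constant can be improved.

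*Proof.* Let $z+u$ be the projection and $U=\|u\|$. Here $\nu=k-u$. By (3), $t_i>0$ implies $y_i\nu_i\le0$, and therefore $-y_iu_i\le|k_i|$. Using this on $B^c$, the Cauchy–Schwarz inequality on $B$, and then (2),
$$U^2=P(-tyu)\le a\|t\|+2\sqrt\beta\,U\le a\sqrt{2U}+2a\sigma+2\sqrt\beta\,U .$$
This implies
$$U\le(2a^2)^{1/3}+\sqrt{2a\sigma}+2\sqrt\beta .$$
Indeed, if $U$ exceeded this sum it would exceed each term, and multiplying by $U$ would contradict the previous display. By Lemma 1,
$$(\mathbb EU^2)^{1/2}\le\frac{(2\sigma^2)^{1/3}}{(1-\kappa)^{2/3}}+C_\kappa\big(\sigma+\sqrt{d/n}\big).$$
Both upper bounds follow as before, because $(8\varepsilon)^{2/3}/4=\varepsilon^{2/3}$.

For the lower bound, fix $\eta>0$. Use the datasets of Step 1 with $H=1$ and $q=(2+\eta)\alpha$, so that $\alpha^3=4\varepsilon/(2+\eta)^2$. By (6),
$$\nu=f-\theta=(2+o(1))\,\alpha z_0+(1+o(1))\,k_0+o(\alpha)\mathbf 1 .$$
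Thus $y\nu>0$ outside $A$, while $y\nu=-\eta\alpha+o(\alpha)<0$ on $A$. By (3), $\theta$ is exactly the projected estimator. Since $\lambda$ and $\rho$ are $o(\alpha)$, we have $\|\theta-z\|\sim2\alpha$, and so $\ell(\theta)\sim\alpha^2$. Let $\eta\to0$. ∎

### 4.3 The Labeled Metric

**Theorem 3.** *On every dataset, ICLS satisfies $\mathbb E\ell\le C\big((\ell^*)^{3/4}+d/n\big)$. If $d/n=o(\varepsilon^{3/4})$, its worst-case loss is $W\sim(5^5/6^6)^{1/4}\varepsilon^{3/4}$.*

Measuring distance on the labeled objects alone loses the guarantee. In exchange, the worst-case loss is smaller than that of every safe procedure, by a factor that grows without bound as $\varepsilon\to0$.

*Proof.* Write $c_1=(5^5/6^6)^{1/4}$. Let $z+u$ be the ICLS solution, and put $U=\|u\|$, $p=-yu$ and $e=-yr$.

*Step 1: the labeled objects.* Since $z\in\Theta$, first-order optimality gives $\|u\|_S^2\le\langle r,u\rangle_S$. Write $\bar{\mathbb E}$ for the expectation $\mathbb EP_S$. Then
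$$\bar{\mathbb E}p^2\le\bar{\mathbb E}(pe),\qquad\bar{\mathbb E}e^2=\sigma^2,\qquad\bar{\mathbb E}e=-\sigma^2 .$$
Let $\mu=\bar{\mathbb E}p$, $b^2=\bar{\mathbb E}(p-\mu)^2$ and $m=\mu_+$. These numbers do not depend on $S$.

Cauchy–Schwarz gives $b^2+\mu^2\le\sigma^2$. If $\mu\ge0$, we also have $b^2+\mu^2\le\bar{\mathbb E}((p-\mu)e)\le\sigma b$. For either sign of $\mu$, therefore, $m^2\le b(\sigma-b)$. Hence
$$b\sqrt m\le\big(b^5(\sigma-b)\big)^{1/4}\le c_1\sigma^{3/2}.$$

Put $\tau'=b/\sqrt{2(m+\sigma^2)}$ and $\tau=m+\tau'\le2$. Define the $4$-Lipschitz function
$$\varphi(x)=\tau x+2(x-\tau)_+ .$$
Using $(x-\tau')_+\le x^2/(4\tau')$ with $x=p-\mu$,
$$\bar{\mathbb E}\varphi(p)\le\tau m+\frac{b^2}{2\tau'}\le m^2+b\sqrt{2(m+\sigma^2)}\le\sqrt2\,c_1\sigma^{3/2}+3\sigma^2. \tag{9}$$
If $b=0$, we take $\tau'=0$, and the final bound is immediate.

*Step 2: all objects.* Since $0\le t\le2$,
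$$U^2=P(tp)\le\tau Pt+2P(p-\tau)_+ .$$
In (2) we have $-\langle z,u\rangle=Pp$ and $\langle r,yt\rangle\le\sigma\sqrt{2Pt}\le\kappa Pt+\sigma^2/(2\kappa)$. So $(1-\kappa)Pt\le Pp+\sigma^2/(2\kappa)$, and
$$(1-\kappa)U^2\le P\varphi(p)+\sigma^2/\kappa. \tag{10}$$

*Step 3: comparing the averages.* We claim that
$$\mathbb E\sup_{v\in V}\big[(P-P_S)\varphi(-yv)-\kappa\|v\|^2\big]\le\frac{16d}{\kappa n}. \tag{11}$$
Following Hoeffding (1963), draw $i_1,\dots,i_n$ uniformly with replacement, and complete the distinct indices at random to a set $S$ of size $n$. Given $S$, the average over the draws has expectation $P_S$. By Jensen's inequality, it suffices to prove (11) for independent draws.

Let $\xi_j$ be independent uniform signs. We use the contraction lemma of Meir and Zhang (2003): if $|G_j(v)-G_j(v')|\le|K_j(v)-K_j(v')|$ for all $j,v,v'$, then for any function $J$,
$$\mathbb E\sup_v\Big[J(v)+\sum_j\xi_jG_j(v)\Big]\le\mathbb E\sup_v\Big[J(v)+\sum_j\xi_jK_j(v)\Big].$$
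Symmetrization, followed by this lemma, bounds the left-hand side of (11) by
$$2\,\mathbb E\sup_{v\in V}\Big[\frac4n\sum_j\xi_jv_{i_j}-\frac\kappa2\|v\|^2\Big]=\frac{16\dim V}{\kappa n}.$$
The equality follows by maximizing in an orthonormal basis of $V$.

Combining (9), (10) and (11) gives
$$(1-2\kappa)\,\mathbb EU^2\le\sqrt2\,c_1\sigma^{3/2}+C_\kappa(\sigma^2+d/n).$$
Both upper bounds follow, because $\sqrt2\,(4\varepsilon)^{3/4}/4=\varepsilon^{3/4}$.

*Step 4: the lower bound.* Fix $\eta\in(0,1)$. In the datasets from the proof of Theorem 1, choose
$$\alpha=(1-\eta)\frac{\sqrt5}{12}\rho,\qquad q=\frac\rho{\sqrt\alpha},\qquad H^2=\frac{12}5\alpha q .$$
Then $\lambda=5/6$, and (6) gives
$$f-\theta=(2+o(1))\,\alpha z_0+(\tfrac16+o(1))\,k_0+o(\alpha)\mathbf 1 .$$

On the labeled set, $\|z_0\|_S^2\to1$, $\|k_0\|_S^2\sim\rho^2$ and $\langle z_0,\mathbf 1\rangle_S\to0$. The labeled inner products of $k_0$ with $z_0$ and $\mathbf 1$ are $O(\alpha q)$. The vector $\nu$ of Section 3.3 therefore has inner products $(2+o(1))\alpha$, $(\frac16+o(1))\rho^2$ and $o(\alpha)$ with $z_0$, $k_0$ and $\mathbf 1$. By (5),
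$$\nu=(2+o(1))\,\alpha z_0+(1+o(1))\frac{\rho^2}{6H^2}\,k_0+o(\alpha)\mathbf 1 .$$
Outside $A$ we have $y\nu>0$. On $A$,
$$y\nu=2\alpha-\frac{5\rho^2}{72\alpha}+o(\alpha)=2\alpha\big(1-(1-\eta)^{-2}\big)+o(\alpha)<0 .$$
By (3), $\theta$ is the ICLS solution, which is unique because the labeled design has full rank. Finally, $\|\theta-z\|^2\sim\lambda^2H^2=\frac53\rho\sqrt\alpha$, so $\ell(\theta)\sim\sqrt{1-\eta}\;c_1\varepsilon^{3/4}$. Let $\eta\to0$. ∎

### 4.4 Models Without a Constant Feature

The recoding to $\pm1$ used the constant feature. For labels in $\{0,1\}$ and a model without that feature, the exponent changes.

**Theorem 4.** *Let the supremum defining $W$ also include datasets without a constant feature. If $d/n=o(\sqrt\varepsilon)$, then the worst-case loss of the projected estimator and the infimum over all safe procedures are both asymptotic to $\sqrt\varepsilon$.*

In this larger class, the projection is optimal even in its constant.

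*Proof.* Keep the $\{0,1\}$ coding, so that $\sigma^2=\ell^*$ and $\ell(g)=\sigma^2+\|g-z\|^2$. Lemmas 1 and 2 hold with the same proofs.

Let $z+u=\Pi\tilde y$ be the projection, with $\tilde y$ its fractional labeling. Optimality gives $(\tilde y-y)(k-u)\ge0$ entrywise. Since $|\tilde y-y|\le1$,
$$\|u\|^2=\langle u,\tilde y-y\rangle\le a+\sqrt\beta\,\|u\|.$$
So $\|u\|\le\sqrt a+\sqrt\beta$, and Lemma 1 gives $W\le(1+o(1))\sqrt\varepsilon$.

For the lower bound, put $\delta=\sqrt\varepsilon$, fix $\eta\in(0,\frac12)$, and take $N$ large as before. Use two features $(z_0,k_0)$. A fraction $\eta$ of the objects has label $1$ and features $(1,0)$. One outlier has label $0$ and features $(0,\sqrt{\delta N})$. All other objects have label $0$ and features $(-\delta,\delta)$. Then $\|y-z_0\|\le\delta$, and $f=z_0+k_0$ with probability tending to one.

Let $\theta$ result from giving label $1$ to every unlabeled object of the last type. We have
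$$\langle\theta-z,k_0\rangle\sim(1-\eta)\delta,\qquad\langle\theta-z,z_0\rangle=O(\delta),$$
while $\|z_0\|^2\to\eta$, $\|k_0\|^2\sim\delta$ and $\langle z_0,k_0\rangle=O(\delta^2)$. Up to errors of norm $o(\sqrt\delta)$, therefore, $\theta-z=(1-\eta)k_0$ and $f-z=k_0$. By Lemma 2, every safe solution has loss at least $((1-2\eta)^2-o(1))\delta$. Let $\eta\to0$. ∎

## 5 Relation to Other Methods

Krijthe and Loog (2016) observe that their projection maximizes the improvement over the supervised solution under the least favorable labeling. This links it to the contrastive pessimistic estimator of Loog (2016). The procedure $\hat g$ only keeps that improvement nonnegative. It uses the remaining freedom to approach an estimate of the oracle, and Theorems 1 and 2 show that this is worth a factor of $4^{1/3}/(2\sqrt3-3)\approx3.42$ in the worst case.

The plug-in estimator $\hat z$ is of the kind studied by Shaffer (1991) and Tsybakov (2003). By (1), it has $\mathbb E\ell\le\ell^*+d/(4n)$. It can be worse than the supervised classifier, for instance when the latter already fits all objects exactly.

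ICLS lies between the safe procedures and $\hat z$. It is not confined to $\Omega$, which lets it escape the exponent $2/3$. Its metric does not see unlabeled outliers, however, and the constraint $\Theta$ limits their effect only enough to reach $3/4$.

## 6 Discussion

### 6.1 Worst Case and Surrogate Loss

The lower bounds are worst-case statements. Their datasets depend on $n$ and $\varepsilon$, and contain outliers that are rarely labeled. They do not contradict consistency for a fixed distribution with finite second moments. They do show that this consistency cannot be uniform over distributions for any safe procedure, even with three features. The constants are exact as $\varepsilon\to0$, and we have not determined $W$ for fixed $\varepsilon$.

Like the original guarantee, our results concern the quadratic loss on the training objects. They do not bound the error rate from below. In our examples the supervised classifier even assigns every object to the correct class.

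### 6.2 Conservatism

The lower bound in Theorem 1 uses just one alternative labeling, which differs from the truth on a fraction of order $\varepsilon^{1/3}$ of the objects. Under random labeling it is highly implausible, since each reversed object has many labeled copies that all carry the opposite label. A safe procedure must nevertheless respect it.

A small tolerance does not help. If the loss may exceed the supervised loss by $o(\varepsilon^{2/3})$, then Step 2 of that proof still has $\|g-\theta\|\le\|f-\theta\|+o(s)$, and the bound is unchanged. Doing better requires a tolerance of order $\varepsilon^{2/3}$, or a guarantee that excludes some labelings.

## 7 Conclusion

Requiring that a least squares classifier never do worse than its supervised version raises the attainable worst-case loss from $\varepsilon$ to $4^{-1/3}(2\sqrt3-3)\,\varepsilon^{2/3}$. The projected estimator has the optimal exponent, and projecting a plug-in estimate onto the safe solutions attains the optimal constant as well. ICLS gives up the guarantee and achieves exponent $3/4$ in every dimension. It remains open how these exponents change for other losses that admit safe improvement, such as the absolute loss.
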